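# Time Reversibility Undoes Subsampling: A Sampling Theorem for Temporal Dependence Discovery in Reversible Markov Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Slow sampling and hidden variables both create spurious Granger causal relations. We show how time reversibility can remove the two obstacles together. Consider a finite continuous-time Markov chain that satisfies detailed balance and starts in equilibrium. Some functions of its state are recorded every $\tau$ time units. We prove that $T$ such snapshots determine the empirical correlations of the same path at any fixed time gaps, with error $O((\log T)^{-2s/\tau})$, where $s$ is the smallest gap that is not a multiple of $\tau$. This rate is minimax optimal. It does not depend on the dimension, the hidden variables or the mixing time.

We then consider reversible networks of $N$ binary series with single-site flip rates bounded above and below, again started in equilibrium. For every fixed $\tau$, we obtain two guarantees from $O(\log N)$ snapshots in time $O(N^2\log N)$. With a hidden component of any size and bounded total influence, the product of a forward filter and a backward filter finds every direct edge of constant sign and strength at least $\delta$, and reports no false edge. With no hidden component, bounded degree and edge strength at least $\delta$, the directed graph is recovered exactly for an arbitrary unknown update rule. The constants are very large. Without reversibility, both tasks can be impossible.

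**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Time Series Analysis

**Keywords:** Granger Causality; Time Reversal; Subsampling; Hidden Variables

## 1. INTRODUCTION

The goal of temporal dependence discovery is to learn which components of a system act directly on which others. The data are seldom suited to this goal. Molecules, neurons and people change state much faster than they are measured, and most components are never measured. A chain of fast interactions then looks like a single edge, and so does a hidden common cause.

Cheng, Bahadori and Liu [5] proposed that the reversibility of physical law could be put to work in this task. They fitted a Granger model to a series and to its reversal, averaged the two fits, and observed better recovery. Their analysis assumes weak interactions and full observation at the time scale of the dynamics. They asked for other ways to combine the two directions and for wider classes of models. Behind both requests is a basic question: *what can be discovered in a reversible system that cannot be discovered otherwise?*

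We take reversibility to mean detailed balance. Our answer is that it reveals what happens between the samples. We prove three results.

1. **A sampling theorem (Theorems 3.3 and 3.4).** For every finite reversible chain started in equilibrium, one universal filter converts coarse samples of observed quantities into their fine-time empirical correlations. The chain need not mix. The error is of order $(\log T)^{-2s/\tau}$, where $s$ is the smallest off-grid gap, and no estimator does better in the worst case.

2. **Discovery with hidden components (Theorem 3.7).** Consider a reversible binary network with flip rates bounded above and below and with bounded total influence. We multiply a backward filter of one series by a forward filter of another. The average of this product separates non-edges from direct edges of constant sign and fixed minimum strength, at any fixed sampling interval. Hidden confounders and mediators are allowed.

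3. **Discovery with arbitrary update rules (Theorem 3.11).** If the network is fully observed and has bounded degree, the sign condition can be dropped. The rates may be any unknown reversible functions bounded above and below, including parities. All edges must have a fixed minimum strength.

From equilibrium, the last two results need $O(\log N)$ snapshots and $O(N^2\log N)$ time. For other initial laws, all three pay for the logarithm of the distance from equilibrium. In the third result, $O(N)$ snapshots suffice from any start.

Section 2 gives the model and earlier work. Section 3 presents the algorithms and their analysis. Section 4 shows what fails without reversibility or equilibrium, and Section 5 concludes.

## 2. PRELIMINARIES AND RELATED WORK

**Notation.** Let $(X_s)_{s\ge0}$ be an irreducible Markov chain on a finite set, with rates $q(x,x')$, generator $L$, semigroup $P_s=e^{sL}$ and stationary law $\pi$. Outside Section 4 the chain is *reversible*:
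$$\pi(x)q(x,x')=\pi(x')q(x',x).$$
Thus $P:=P_\tau$ is self-adjoint on $L^2(\pi)$, with spectrum in $[0,1]$. Unmarked norms refer to $L^2(\pi)$. A function also denotes the operator of multiplication by it.

The initial law is $\nu$, and $\rho=\|d\nu/d\pi\|\ge1$. In equilibrium $\rho=1$. We observe certain functions of $X_{t\tau}$ for $t=0,1,\dots$. For a function $F$ and a sequence $\Phi_t$, put
$$\overline F=\frac1T\sum_{t=1}^TF(X_{t\tau}),\qquad \overline\Phi=\frac1T\sum_{t=1}^T\Phi_t .$$

A *binary network* has states $x=(y_1,\dots,y_N,\zeta)$. The bits $y_i\in\{0,1\}$ are observed, with samples $y_i^{(t)}$. The hidden component $\zeta$ ranges over any finite set. Each jump either flips one bit and nothing else, or changes only $\zeta$. Bit $i$ flips at rate $c_i(x)\in[\eta,1]$, where $\eta>0$.

Write $x^j$ for $x$ with bit $j$ flipped, $\partial_jf(x)=f(x^j)-f(x)$, and $Z_j=1-2y_j$. For $j\ne i$, there is an *edge* $j\to i$ if $\partial_jc_i\not\equiv0$. This is the graph of a continuous time Bayesian network [18], and it expresses direct influence relative to the whole system. Reversibility does not make it undirected. For example, $c_1=1$ and $c_2=(1+y_1)/2$ are reversible for the uniform law, and the only edge is $1\to2$.

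**Related Work.** Time reversal has been used to stabilize Granger estimates [5] and to reject spurious ones [21]. The damage done by subsampling is documented in [1]. Remedies use graphical constraints [20], linear non-Gaussian models [10] or proxy variables [16]. They assume an underlying discrete time step.

Different generators can give the same sampled process, a phenomenon called aliasing [19]. It is classical that reversibility excludes aliasing, because $P_s=P^{s/\tau}$; see Hansen and Scheinkman [11]. This identity is our starting point. Statistical theory for low-frequency data has been developed for fully observed ergodic diffusions of fixed dimension [9, 17]. Our guarantee is uniform over all finite reversible chains and all partial observations, and holds along a path that need not mix.

Bresler, Gamarnik and Shah [3] initiated the learning of graphical models from Glauber dynamics. Gaitonde, Moitra and Mossel [6] learn higher-order models of bounded degree in time $O(N^2\log N)$, also with hidden sites. They thereby avoid the noisy parity barrier for independent samples [14]. Their method needs the heat-bath rule and a record of every attempted update. Their later work [7] needs only the flips, and treats pairwise models with a class of reversible rules. All three works observe the process continuously. We use snapshots and assume no form for the rule. On the other hand, those works have far better constants and need only logarithmic observation time from any start.

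Several tools are borrowed. Lemma 3.1 adapts the spectral Chernoff method [8, 22]. Approximate detailed balance in metastable states was used for learning in [13]. Our lower bound uses moment matching [15, 4]. The function $Q_{kl}$ below is a form of the flip-cycle statistic of [7]. Lemma 3.9 is inspired by commutator proofs of clustering for quantum ground states [12].

## 3. MODEL ANALYSIS

We first describe the estimators, and then prove their guarantees.

### 3.1 Forward Backward Interpolation

For $a>0$, let $E_n(a)$ be the least uniform error in approximating $u^a$ on $[0,1]$ by a polynomial of degree at most $n$. Bernstein's theorem [2], applied to $|x|^{2a}$ with $u=x^2$, states that for non-integer $a$ there are positive constants with
$$c_an^{-2a}\le E_n(a)\le C_an^{-2a}\qquad(n\ge1).\tag{1}$$
Let $p^{a,n}$ be the best approximant divided by $1+E_n(a)$. On $[0,1]$ it is bounded by $1$ and lies within $2E_n(a)$ of $u^a$.

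Its coefficients have absolute sum at most $6^{n+1}$. Indeed, its coefficients in the shifted Chebyshev basis are at most $2$ in size, and the $k$th basis polynomial has absolute coefficient sum at most $6^k$.

A *pattern* consists of gaps $s_1,\dots,s_r>0$ and observed functions $f_0,\dots,f_r$ with values in $[-1,1]$. Its value at step $t$ is
$$\Psi_t=\prod_{l=0}^rf_l(X_{t\tau+s_1+\dots+s_l}).$$
This generally involves unobserved times. With $p_l=p^{s_l/\tau,\,n}=\sum_mp_{l,m}u^m$, we replace it by the observable quantity
$$\Phi_t=\sum_{m_1,\dots,m_r=0}^n\ \prod_{l=1}^rp_{l,m_l}\ \prod_{l=0}^rf_l(X_{(t+m_1+\dots+m_l)\tau}).\tag{2}$$
Given the past up to time $t\tau$, the conditional means are $\psi(X_{t\tau})$ and $\phi(X_{t\tau})$, where
$$\psi=f_0P_{s_1}f_1\cdots P_{s_r}f_r,\qquad \phi=f_0\,p_1(P)f_1\cdots p_r(P)f_r .$$

Algorithm 1 uses this interpolation to ask whether series $i$ tends to flip just after series $j$ has changed.

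**Algorithm 1** Forward Backward Product

```
Input: binary series, step h, degree n, threshold θ.
Let p_0, ..., p_n be the coefficients of p^{h/τ, n}.
Backward filter:  B_j(t)     = y_j^(t) − Σ_m p_m y_j^(t−m).
Forward filter:   F_{i,b}(t) = 1{y_i^(t) = b} · Σ_m p_m 1{y_i^(t+m) ≠ b}.
Score:            S(j,i,b)   = (T h²)^(−1) Σ_{t=n+1..T} B_j(t) F_{i,b}(t).
Return all j → i (j ≠ i) with |S(j,i,b)| ≥ θ for some b in {0,1}.
```

An influence that changes sign can average to zero in this score. To detect it we use squares. Define
$$J_k=\tfrac12(L-Z_kLZ_k),\qquad Q_{kl}=-[J_k^2,J_l]^2\,1,\qquad Q'_{kl}=[[L,J_k],J_l]^2\,1,\tag{3}$$
where $[\cdot,\cdot]$ is the commutator and $1$ is the constant function. Lemma 3.8 will show that (2) estimates $\overline{Q_{kl}}$ and $\overline{Q'_{kl}}$ from series $k$ and $l$ alone.

**Algorithm 2** Commutator Screening

```
Input: binary series, threshold θ, depth D, edge strength δ.
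Join k and l if, in either order, the estimated average of Q_kl
    or of Q'_kl has absolute value at least θ/2.
for each i do
    Let S_i be the set of nodes within D steps of i in this graph.
    Estimate the flip rate of i for each configuration of S_i.
    Report j → i (j ≠ i) if flipping j changes some estimate by at least δ/2.
end for
```

### 3.2 Analysis of General Reversible Time Series

The spectral theorem makes $\phi-\psi$ small in $L^2(\pi)$. For an exponential tail bound this is not enough, since a slowly mixing path may stay in an atypical region. We therefore control the error in every region where the chain can linger.

For $\sigma>0$, call a unit vector $g$ *$\sigma$-slow* if it lies in the spectral subspace of $-L$ for $[0,\sigma]$. Define the seminorm
$$[F]_\sigma=\sup_{g\ \sigma\text{-slow}}|\langle g,Fg\rangle|\ \le\|F\|_\infty .$$

**Lemma 3.1.** *Let $|F|\le B$ and $\gamma=1-e^{-\sigma\tau}$. For every $\varepsilon>0$,*
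$$\Pr\big(|\overline F|>[F]_\sigma+\varepsilon\big)\le2\rho\exp\big(-T\gamma\varepsilon^2/(16B^2)\big).$$

*Proof.* We may assume $\varepsilon\le B$. Let $0<z\le1/B$ and $\mathcal M=P^{1/2}e^{zF}P^{1/2}$. Since $P^{1/2}1=1$,
$$\mathbb E\,e^{zT\overline F}=\langle P^{1/2}(d\nu/d\pi),\mathcal M^T1\rangle\le\rho\|\mathcal M\|^T .$$
Take a unit vector $g$ whose component above the cutoff $\sigma$ has norm $v$, and put $u=P^{1/2}g$. Then $\|u\|^2\le1-\gamma v^2$ and $\langle u,Fu\rangle\le[F]_\sigma+3Bv$. Using $e^w\le1+w+w^2$ for $|w|\le1$,
$$\langle g,\mathcal Mg\rangle\le1+z[F]_\sigma+z^2B^2+3zBv-\gamma v^2\le1+z[F]_\sigma+4z^2B^2/\gamma .$$
As $\mathcal M$ is positive semidefinite, this bounds its norm. Apply Markov's inequality with $z=\gamma\varepsilon/(8B^2)$, and repeat for $-F$. □

**Lemma 3.2.** *Let $W$ be the operator $f_0P_{t_1}f_1\cdots P_{t_r}f_r$, where $|f_l|\le1$ and $t_l\ge0$. If $g$ is $\sigma$-slow, then*
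$$\|g\cdot(W1)-Wg\|\le\sum_l\sqrt{2\sigma t_l}.$$

*Proof.* In equilibrium,
$$\mathbb E_\pi\big(g(X_0)-g(X_s)\big)^2=2\langle g,(I-P_s)g\rangle\le2\sigma s.\tag{4}$$
For $|f|\le1$ we have
$$\big(gP_sf-P_s(gf)\big)(x)=\mathbb E_x[(g(X_0)-g(X_s))f(X_s)].$$
By Jensen's inequality and (4), this function has norm at most $\sqrt{2\sigma s}$. Move $g$ through the factors of $W$ one at a time. Every factor is a contraction in both $L^2(\pi)$ and the sup norm, so the errors add. □

In the next two theorems the gaps are fixed and are not all multiples of $\tau$. Let $\beta$ be the smallest non-integer among the numbers $s_l/\tau$.

**Theorem 3.3 (Sampling theorem).** *There is a constant $C$, depending only on $\tau$ and the gaps, such that for every finite reversible chain, every initial law, all $|f_l|\le1$ and all $n,T\ge1$,*
$$\Pr\Big(|\overline\Phi-\overline\Psi|+|\overline\Phi-\overline\psi|>Cn^{-2\beta}\Big)\le6\rho\exp(-Te^{-Cn}).$$
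*In particular, for $T\ge2$ and $n=\lceil(\log T)/(2C)\rceil$, the error is $O((\log T)^{-2\beta})$ with probability at least $1-6\rho\exp(-e^{-C}\sqrt T)$.*

*Proof.* Put $\varepsilon=n^{-2\beta}$ and $\Lambda=6^{r(n+1)}$. The coefficients in (2) have absolute sum at most $\Lambda$. Choose an integer $\ell=O(n)$ with $\ell\ge rn$ and $\ell\tau\ge\sum_ls_l$.

*Bias.* Let $W$ and $W'$ be the operator products defining $\psi=W1$ and $\phi=W'1$. By the spectral theorem,
$$\|p_l(P)\|\le1,\qquad\|p_l(P)-P_{s_l}\|\le2E_n(s_l/\tau).$$
For integer $s_l/\tau$, the last quantity is zero once $n\ge s_l/\tau$. Telescoping and (1) therefore give $\|W'-W\|=O(\varepsilon)$.

Expand $W'$ in monomials and apply Lemma 3.2 to each of them and to $W$. For every $\sigma$-slow $g$,
$$\|g(\phi-\psi)\|\le\|W'-W\|+(\Lambda+1)\,r\sqrt{2\sigma\ell\tau}.$$
Choose $\sigma$ so that the last term equals $\varepsilon$. Then $[\phi-\psi]_\sigma=O(\varepsilon)$ and $\gamma\ge e^{-O(n)}$. Lemma 3.1 with $B=\Lambda+1$ gives $|\overline\phi-\overline\psi|=O(\varepsilon)$, except with probability $2\rho\exp(-Te^{-O(n)})$.

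*Fluctuation.* The variables $\Phi_t-\phi(X_{t\tau})$ are martingale differences along each residue class of $t$ modulo $\ell$. Apply Hoeffding's lemma within classes and Hölder's inequality across classes. This gives
$$\mathbb E\,e^{zT(\overline\Phi-\overline\phi)}\le e^{\ell T\Lambda^2z^2/2}\qquad(z\in\mathbb R).$$
Hence $|\overline\Phi-\overline\phi|\le\varepsilon$, except with probability $2\exp(-T\varepsilon^2/(2\ell\Lambda^2))$. The same bound holds for $|\overline\Psi-\overline\psi|$. A union bound finishes the proof. □

The target $\overline\Psi$ belongs to the path actually taken. Without mixing it may be far from its equilibrium mean. The next theorem shows that the rate is optimal.

**Theorem 3.4.** *There is $c>0$, depending only on $\tau$ and the gaps, with the following property. For all large $T$ and every estimator $\widehat\Psi$ based on the values $f_l(X_{t\tau})$ with $0\le t\le2T$, some finite reversible chain in equilibrium and some $\{0,1\}$-valued $f_l$ satisfy*
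$$\mathbb E|\widehat\Psi-\overline\Psi|\ge c(\log T)^{-2\beta}.$$

*Proof.* We build two chains whose samples are almost indistinguishable.

*Two spectra.* By Chebyshev alternation, there are finitely supported probability measures on $[0,1]$ whose moments agree up to order $n$ and whose integrals of $u^\beta$ differ by $2E_n(\beta)$. Push them forward by $u\mapsto\epsilon+u/4$ with $\epsilon>0$ small. We obtain $\mu,\mu'$ on $(0,1/2]$ whose moments still agree up to order $n$, and whose integrals of $u^\beta$ differ by at least $4^{-\beta}E_n(\beta)$. Write $u=e^{-\lambda\tau}$, so that $\lambda\ge\lambda_0:=(\log2)/\tau$.

*Two chains.* Consider
$$\mathcal R(z)=\frac1{2z}+\frac12\int\frac{d\mu}{z+\lambda}.$$
Its zeros $-b_k$ lie one between each pair of consecutive poles, and $\mathcal R'(-b_k)<0$. Partial fractions give
$$\frac1{z\mathcal R(z)}=1+\sum_k\frac{g_k}{z+b_k},\qquad g_k>0 .$$
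Take the star with centre $o$, rates $g_k$ from $o$ to leaf $k$, and rates $b_k$ back. It is reversible, since its graph is a tree. Its resolvent at $(o,o)$ is $\mathcal R$, so
$$P_t(o,o)=\tfrac12+\tfrac12\int u^{t/\tau}d\mu,\qquad\pi(o)=\tfrac12 .$$

Since $\mathcal R(-b)<0$ for $0<b<\lambda_0/2$, every $b_k$ is at least $\lambda_0/2$. From any leaf, the chain hits $o$ by time $\tau$ with probability at least $1-2^{-1/2}$. As $P_t(o,o)\ge1/2$ for all $t$,
$$P_\tau(x,o)\ge1/7\quad\text{for all }x.\tag{5}$$
Build a second star from $\mu'$. In both, let the two functions at the ends of a gap of length $\beta\tau$ be the indicator of $o$, and let all other $f_l$ be $1$.

*Comparison.* Each observed sequence is a stationary renewal process of density $1/2$. The values $P_{m\tau}(o,o)$ agree for $m\le n$, and hence so do the probabilities of all inter-renewal times up to $n$. If $n\le2T$, every string of length $2T+1$ without $n$ consecutive zeros therefore has the same probability under both chains. By (5), the total variation distance is at most $(2T+1)(6/7)^{n-1}$. This is at most $1/4$ for some $n=O(\log T)$.

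The two means of $\overline\Psi$ differ by $\Delta\ge4^{-\beta-1}E_n(\beta)$. By (5), covariances decay at a uniform geometric rate, so both variances are $O(1/T)$. Le Cam's two-point bound shows that one of the two risks is at least $3\Delta/8-O(T^{-1/2})$. Now apply (1). □

The estimator $\overline\Phi$, clipped to $[-1,1]$, attains this bound up to a constant by Theorem 3.3.

### 3.3 Analysis of Networks with Hidden Components

We use a continuous-time counterpart of the monotonicity and significance assumptions in [5], and we also allow inhibition.

**Definition.** An edge $j\to i$ is *$\delta$-signed* if, for some $b\in\{0,1\}$, either $\partial_jc_i\ge\delta$ throughout $\{y_j=0,\,y_i=b\}$, or $\partial_jc_i\le-\delta$ throughout that set.

**Assumption 3.1 (Bounded total influence).** For every observed $i$ and every state $x$,
$$\sum_{x'}q(x,x')\,|c_i(x')-c_i(x)|\le M .$$

The constant $M$ need not be small. For example, heat-bath dynamics for an Ising model of bounded $\ell_1$ width satisfies the assumption with any set of spins hidden. Its couplings of a fixed minimum size give $\delta$-signed edges.

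Put $\kappa=e^{-\tau}\min(1,\eta\tau)$.

**Lemma 3.5.** *For any set $S$ of bits and any configuration of $S$, the frequency of that configuration among snapshots $1,\dots,T$ is at least $\kappa^{|S|}/2$, except with probability $\exp(-T\kappa^{2|S|}/2)$.*

*Proof.* Give each bit an independent rate-one Poisson clock with uniform marks. The bit flips at a ring when the mark is at most its current rate. In one sampling interval, it has no ring with probability $e^{-\tau}$. With probability $\eta\tau e^{-\tau}$ it has exactly one ring, with mark at most $\eta$. Each configuration of $S$ thus has probability at least $\kappa^{|S|}$ given the past. Apply the Azuma–Hoeffding inequality. □

The next lemma says that slow vectors hardly distinguish the two directions of time.

**Lemma 3.6.** *If $|f|,|v|\le1$, then*
$$[fP_hv-vP_hf]_\sigma\le2\sqrt{2\sigma h},\qquad[c_j\partial_jf]_\sigma\le2\sqrt{2\sigma}.$$

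*Proof.* Let $g$ be $\sigma$-slow. Reversibility gives
$$\langle g^2,fP_hv-vP_hf\rangle=\mathbb E_\pi\big[(g(X_0)^2-g(X_h)^2)f(X_0)v(X_h)\big],$$
$$\langle g^2,c_j\partial_jf\rangle=\mathbb E_\pi[c_jf\,\partial_j(g^2)].$$
Factor each difference of squares and apply Cauchy–Schwarz. For the first line use (4). For the second use $\mathbb E_\pi[c_j(\partial_jg)^2]\le2\langle g,-Lg\rangle\le2\sigma$ and $\mathbb E_\pi[c_j(g(x)+g(x^j))^2]\le4$. □

**Theorem 3.7.** *Fix $\tau,\eta,\delta,M$. There are $h,n,\theta,C$, depending only on these numbers, with the following property. For every reversible binary network satisfying Assumption 3.1, every $\alpha\in(0,1/2]$ and every $T\ge C\log(\rho N/\alpha)$, with probability at least $1-\alpha$, Algorithm 1 reports every $\delta$-signed edge and no non-edge. It uses $T+n$ snapshots and runs in time $O(N^2T)$.*

*Proof.* Put $\theta=\eta\delta\kappa^2/4$, and choose $h<\tau$ with $(M+2)h\le\theta/8$. Fix $i\ne j$ and $b$, and define
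$$v=h^{-1}1_{\{y_i=b\}}P_h1_{\{y_i\ne b\}},\qquad w=1_{\{y_i=b\}}c_i .$$
Both take values in $[0,1]$. Since $Ly_k=Z_kc_k$, Assumption 3.1 gives $\|L^2y_k\|_\infty\le M+2$. Hence
$$\|h^{-1}(P_hy_k-y_k)-Ly_k\|_\infty\le(M+2)h/2,\qquad\|v-w\|_\infty\le(M+2)h/2.\tag{6}$$

Consider the pattern $(y_j1_{\{y_i=b\}},\,1_{\{y_i\ne b\}})$ with gap $h$, and the pattern $(y_j,\,1_{\{y_i=b\}},\,1_{\{y_i\ne b\}})$ with gaps $h,h$. Up to boundary terms of size $O_{h,n}(1/T)$, the score is $h^{-2}$ times the difference of their estimators $\overline\Phi$. By Theorem 3.3, for a large enough constant $n$ and large enough $T$, the score is within $\theta/4$ of $\overline{F_1}$, where
$$F_1=h^{-1}y_j(v-P_hv).$$
The failure probability is at most $C'\rho e^{-T/C'}$, with $C'$ depending only on the fixed parameters.

We compare $F_1$ in turn with
$$F_2=h^{-1}v(y_j-P_hy_j),\qquad F_3=-wLy_j,\qquad F_4=1_{\{y_j=0,\,y_i=b\}}\,c_j\,\partial_jc_i .$$

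- Lemma 3.6 gives $[F_1-F_2]_\sigma\le2\sqrt{2\sigma/h}$.
- By (6), $\|F_2-F_3\|_\infty\le(M+2)h$.
- Direct calculation gives $F_4-F_3=c_j\partial_j(y_jw)$. So Lemma 3.6 gives $[F_3-F_4]_\sigma\le2\sqrt{2\sigma}$.

For a small constant $\sigma$, it follows that $[F_1-F_4]_\sigma\le\theta/4$. By Lemma 3.1, $|\overline{F_1}-\overline{F_4}|\le\theta/2$, with a failure probability of the same form. The score is then within $3\theta/4$ of $\overline{F_4}$.

If $j\to i$ is not an edge, then $F_4\equiv0$. If it is $\delta$-signed, Lemma 3.5 gives $|\overline{F_4}|\ge\eta\delta\kappa^2/2=2\theta$ for the appropriate $b$. A union bound over $(i,j,b)$ completes the proof. □

### 3.4 Analysis of Networks with Arbitrary Update Rules

**Assumption 3.2.** There is no hidden component. The undirected graph $G$ underlying the edges has degree at most $d$. Every edge $j\to i$ satisfies $\max_x|\partial_jc_i(x)|\ge\delta$.

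Let $\mathcal B(i,R)$ be the ball of radius $R$ around $i$ in $G$. An operator is *supported on* a set $U$ if it acts on the bits in $U$ and as the identity on the others. Operators with disjoint supports commute.

From (3), $J_kf(x)=c_k(x)f(x^k)$. Put $a_k(x)=c_k(x)c_k(x^k)$ and $V=\sum_kc_k$. Direct calculation gives
$$L=\sum_kJ_k-V,\qquad J_k^2=a_k,\qquad Q_{kl}=a_l\,(\partial_la_k)^2.\tag{7}$$

Both $J_k$ and $c_k$ are supported on $\mathcal B(k,1)$. So $Q_{kl}$ and $Q'_{kl}$ vanish when $k$ and $l$ are more than four steps apart. They are always determined by the rates of nodes within two steps of $\{k,l\}$. In particular, they depend on at most $m_0=m_0(d)$ bits.

**Lemma 3.8.** *Fix $\tau,d,r,m,\varepsilon$. Let $u=f_0Lf_1\cdots Lf_r$, where each $f_l$ is a known function of at most $m$ bits with $|f_l|\le1$. Under Assumption 3.2, $\overline u$ can be estimated within $\varepsilon$ from $T+O(1)$ snapshots in time $O(T)$, with failure probability at most $C\rho e^{-T/C}$. All constants depend only on the fixed parameters.*

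*Proof.* If $f$ depends on $k$ bits, then $Lf$ depends on at most $k(d+1)$ bits and $\|Lf\|_\infty\le2k\|f\|_\infty$. Hence the functions $u_l=f_lL\cdots Lf_r$ satisfy $\|L^2u_l\|_\infty\le C_0$ for a constant $C_0$.

Replace the $l$th occurrence of $L$ by $(P_{h_l}-I)/h_l$, with $0<h_l<\tau$. The resulting sup-norm errors $e_l$ in $u_l$ satisfy
$$e_r=0,\qquad e_{l-1}\le C_0h_l/2+2e_l/h_l .$$
Choosing $h_1$, then $h_2$, and so on, we make $e_0\le\varepsilon/2$. The new function is a fixed linear combination of $2^r$ terms. One is directly observed, and each of the others is the function $\psi$ of a pattern. Apply Theorem 3.3 to each, with a large constant $n$. □

Thus $\overline{Q_{kl}}$ and $\overline{Q'_{kl}}$ can be estimated. These statistics see only the symmetrized rates $a_k$ and the sum $V$, in which the influence of an edge could cancel. The next lemma shows that such cancellation cannot hold across a whole local cut.

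**Lemma 3.9.** *For all $d,\eta,\delta$ there is $R$ with the following property. Take a reversible binary network with no hidden component. Let $G$ be a graph of degree at most $d$ such that each $c_k$ depends only on $\mathcal B(k,1)$. Partition the nodes into $A$ and $B$, and let $i\in A$ and $j\in B$ be adjacent. Suppose that*
$$\partial_la_k=\partial_ka_l=\partial_k\partial_lV=0\quad\text{for all }k\in A,\ l\in B\text{ in }\mathcal B(i,R).\tag{8}$$
*Then $\max_x|\partial_jc_i(x)|<\delta$.*

*Proof.* In this proof, inner products and norms use counting measure, and $R\ge4$. Let $\xi=\sqrt\pi$, and let $\Theta_kf(x)=f(x^k)$. Detailed balance gives $\xi J_k\xi^{-1}=\sqrt{a_k}\,\Theta_k$. Therefore
$$H:=-\xi L\xi^{-1}=V-\sum_k\sqrt{a_k}\,\Theta_k$$
is symmetric and positive semidefinite, and $H\xi=0$. Write $\omega(O)=\langle\xi,O\xi\rangle$, $\mathrm{ad}(O)=[H,O]$ and $U=\mathcal B(j,1)$.

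*Step 1: locality.* The operator $H$ is the sum of the terms $c_k-\sqrt{a_k}\Theta_k$. Each has norm at most $2$ and is supported on $\mathcal B(k,1)$. Let $O$ be supported on $U$. In a nested commutator with $O$, at most $m(d+1)^2$ terms can contribute at the $m$th stage. Hence
$$\|\mathrm{ad}^n(O)\|\le C_1^n\,n!\,\|O\|,\qquad C_1=4(d+1)^2.\tag{9}$$

Next split $H$ into *pieces*: the terms $-\sqrt{a_k}\Theta_k$ and the nonzero monomials in the Fourier–Walsh expansion of $V$. Each piece has minimal support of diameter at most two. By (8), a piece supported in $\mathcal B(i,R)$ is supported entirely in $A$ or entirely in $B$. By induction, if $O$ is supported on $U\cap A$ and $2n+2\le R$, then $\mathrm{ad}^n(O)$ is supported on $A\cap\mathcal B(i,2n+2)$.

*Step 2: a moment problem.* Let $O_A$ and $O_B$ be tensor products of the one-bit operators $I,\Theta,Z,\Theta Z$ on $U\cap A$ and $U\cap B$ respectively. Each is orthogonal, and is either symmetric or antisymmetric. We claim that
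$$|\omega([H,O_A]O_B)|\le\varepsilon_R,\tag{10}$$
where $\varepsilon_R$ depends only on $d$ and $R$, and tends to $0$ as $R\to\infty$.

The numbers $\mu_n=\omega(O_AH^nO_B)$ are the moments of a signed spectral measure $\mu$ on $[0,\infty)$. Since $H\xi=0$, the left side of (10) is $|\mu_1|$. Also $H^nO_B\xi=\mathrm{ad}^n(O_B)\xi$. So Cauchy–Schwarz and (9) give
$$\int\lambda^n\,d|\mu|\le C_1^n\,n!\qquad(n\ge0).\tag{11}$$

Transposition gives $\omega(O_BH^nO_A)=\varsigma\mu_n$, with a sign $\varsigma$ that does not depend on $n$. By Step 1, for $2n+2\le R$,
$$0=\omega([\mathrm{ad}^n(O_A),O_B])=((-1)^n-\varsigma)\,\mu_n .$$
If $\varsigma=1$, then $\mu_1=0$. If $\varsigma=-1$, all even moments of order at most $R/2-1$ vanish.

Suppose that (10) fails. Then along some sequence $R\to\infty$ there are measures of the second kind with $|\mu_1|$ bounded away from zero. By (11), a subsequence converges weakly, together with all its moments. The limit satisfies (11), and all its even moments vanish. Its cosine transform is analytic in a strip around the real axis and has zero Taylor series at the origin. So the transform vanishes, and the limit measure is zero. This contradicts its nonzero first moment and proves (10).

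*Step 3: positivity.* Let $K$ be the sum of the pieces of $H$ whose support meets $U\cap A$. It is symmetric and supported on $A$, and $[K,O_AO_B]=[H,O_A]O_B$. Any $O$ supported on $U$ is a combination of at most $4^{d+1}$ products $O_AO_B$, with coefficients of size at most $\|O\|$. Hence
$$|\omega([K,O])|\le4^{d+1}\|O\|\,\varepsilon_R.\tag{12}$$

Write $K=V_K-\sum_{k\in A_1}\sqrt{a_k}\Theta_k$, and note that $i\in A_1$. Neither $V_K$ nor these $a_k$ depend on $y_j$. We have $K\xi=e\,\xi$ for the function $e=V_K-\sum_{k\in A_1}c_k$.

Take $O=\chi\Theta_j$, where
$$\chi(x)=\xi(x^j)/\xi(x)=\sqrt{c_j(x)/c_j(x^j)}.$$
This operator is supported on $U$ and has norm at most $\eta^{-1/2}$. It satisfies $O\xi=\chi^2\xi$ and $O^\top\xi=\xi$. Therefore
$$\omega([K,O])=\sum_xe(x)\big(\pi(x^j)-\pi(x)\big)=-\sum_{k\in A_1}\mathbb E_\pi[\partial_jc_k].\tag{13}$$

For $k\in A_1$, put $z(x)=c_k(x^j)/c_k(x)$. Since $\partial_ja_k=0$, we have $z(x^k)=1/z(x)$. Detailed balance for bit $k$ now gives
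$$\mathbb E_\pi[\partial_jc_k]=\tfrac12\mathbb E_\pi\big[c_k(z+z^{-1}-2)\big]=\tfrac12\mathbb E_\pi\frac{(\partial_jc_k)^2}{c_k(x^j)}\ge\tfrac12\mathbb E_\pi(\partial_jc_k)^2 .$$
So the terms of (13) cannot cancel.

Flipping one bit changes $\pi$ by a factor of at most $1/\eta$. Hence every configuration of $\mathcal B(i,1)$ has probability at least $(\eta/2)^{d+1}$. Combining this with (12) and (13),
$$\tfrac12(\eta/2)^{d+1}\max_x|\partial_jc_i(x)|^2\le4^{d+1}\eta^{-1/2}\varepsilon_R .$$
The lemma follows for large $R$. □

**Lemma 3.10.** *For all $\tau,d,\eta,\delta$ there are $\theta>0$ and $D$ with the following property. Take a reversible binary network satisfying Assumption 3.2. Let $\mu$ be any probability law giving mass at least $\kappa^{m_0}/2$ to every configuration of every set of at most $m_0$ bits. Call $\{k,l\}$ a link if one of $Q_{kl},Q_{lk},Q'_{kl},Q'_{lk}$ has $\mu$-mean at least $\theta$ in absolute value. Then the endpoints of every edge are joined by a path of at most $D$ links.*

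*Proof.* Take $R$ from Lemma 3.9, and let $D$ bound the size of a ball of radius $R+2$. Suppose there are counterexamples with $\theta\to0$, each with an offending edge $j\to i$. Let $A$ be the set reachable from $i$ by links inside $\mathcal B(i,R+2)$, and let $B$ be its complement. Then $j\in B$.

Freeze the bits outside $\mathcal B(i,R+5)$. The resulting network is reversible for the conditional law of $\pi$. Freezing changes neither $c_i$ nor the functions $Q_{kl},Q'_{kl}$ with $k,l\in\mathcal B(i,R+2)$.

These networks have bounded size. Pass to a subsequence along which the graph, $i$, $j$ and $A$ are constant, and the rates, stationary laws and marginals of $\mu$ converge. The limit is reversible and has $\max|\partial_jc_i|\ge\delta$. All four means vanish for every pair crossing the cut inside $\mathcal B(i,R+2)$.

By (7), $Q_{kl}\ge0$. The lower bound on $\mu$ therefore forces $\partial_la_k=\partial_ka_l=0$ for these pairs. Since $\xi J_k\xi^{-1}=\sqrt{a_k}\Theta_k$, it follows that $[J_k,J_l]=0$.

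Now let $k\in A$ and $l\in B$ lie in $\mathcal B(i,R)$. If $[J_m,J_k]\ne0$, then $m\in A\cap\mathcal B(i,R+2)$, so $J_l$ commutes with both $J_m$ and $J_k$. Consequently
$$[[L,J_k],J_l]=-[[V,J_k],J_l]=-(\partial_k\partial_lV)J_kJ_l ,$$
and $Q'_{kl}=a_ka_l(\partial_k\partial_lV)^2$. Its mean vanishes, so $\partial_k\partial_lV=0$. Thus (8) holds, which contradicts Lemma 3.9. □

**Theorem 3.11.** *Fix $\tau,d,\eta,\delta$. There are parameters for Algorithm 2 and a constant $C$, depending only on these numbers, with the following property. For every reversible binary network satisfying Assumption 3.2, every $\alpha\in(0,1/2]$ and every $T\ge C\log(\rho N/\alpha)$, the algorithm recovers the directed graph exactly with probability at least $1-\alpha$. It uses $T+O(1)$ snapshots and runs in time $O(N^2T)$. From an arbitrary initial state, $T=O(N+\log(1/\alpha))$ suffices.*

*Proof.* Take $\theta$ and $D$ from Lemma 3.10. Let $m_1\ge m_0$ bound the size of a ball of radius $4D$. Note that $c_i=-\frac12Z_i\cdot(LZ_i)$. Apply Lemmas 3.5 and 3.8, with a union bound over polynomially many events. With probability at least $1-\alpha$, the following all hold.

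- Every configuration of every set $S$ with $|S|\le m_1$ has frequency at least $\kappa^{|S|}/2$.
- Every $\overline{Q_{kl}}$ and $\overline{Q'_{kl}}$ is estimated within $\theta/3$.
- For all $i$, all such $S$ and all configurations $z$, the estimator of $\overline{1_{\{y_S=z\}}c_i}$ has error less than $\delta\kappa^{m_1}/8$.

The screening graph then contains every link for the empirical law of the snapshots. It joins only nodes at distance at most four in $G$. By Lemma 3.10, $S_i$ contains $i$ and all its parents. Moreover $|S_i|\le m_1$. If this size bound fails, we stop the algorithm.

Thus $c_i$ is constant on each set $\{y_{S_i}=z\}$. Divide the third estimator by the frequency of $z$. This estimates the rate with error less than $\delta/4$, so the threshold $\delta/2$ identifies the parents exactly. Only $O(N^2)$ statistics are computed, each in time $O(T)$.

Finally, $\min_x\pi(x)\ge(\eta/2)^N$. So every initial law has $\log\rho\le\frac N2\log(2/\eta)$. □

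### 3.5 Summary and Discussion

Reversibility plays three roles. It makes fine-time evolution a continuous function of coarse-time evolution. It lets the backward filter estimate a forward drift, which is why hidden confounders leave no trace in the limit $F_4$ of the score. It also turns each term of (13) into a square, which prevents edges from hiding one another.

The guarantees concern scaling in $N$ and $T$, and we do not claim that the algorithms are practical. Their constants are very large, and those of Theorem 3.11 come from compactness. Theorem 3.4 shows that slow convergence is intrinsic to general interpolation. It does not show that graph recovery must be this costly.

## 4. LIMITS OF THE APPROACH

We report no experiments. Two examples show that the main hypotheses are needed, and a proposition shows that interpolation tolerates slight irreversibility.

**Example 4.1 (Reversibility is needed).** Take three bits with indices modulo $3$. Consider the two networks with rates
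$$c_i^\pm=\tfrac12-\tfrac14Z_iZ_{i\pm1}.$$
Their graphs are the two opposite directed cycles. Both satisfy Assumptions 3.1 and 3.2, and every edge is $\frac12$-signed. Their generators satisfy $L^\pm Z_i=-Z_i+\frac12Z_{i\pm1}$.

The two generators agree on the four-dimensional space of rotation-invariant functions. For each primitive cube root of unity $w$, the functions $\sum_iw^iZ_i$ and $\sum_iw^iZ_{i-1}Z_{i+1}$ are eigenvectors of both. On each of these four eigenvectors, the two eigenvalues differ by $\pm\sqrt{-3}/2$.

Hence $e^{\tau L^+}=e^{\tau L^-}$ for $\tau=4\pi/\sqrt3$. At this interval no number of snapshots distinguishes the two graphs, although they have no edge in common.

**Example 4.2 (The dependence on $\rho$ in Theorem 3.3 is needed).** Let $\tau=1$, $b=1$ and $a=1+2\pi/\sqrt3$. Consider the walk on $\{-m,\dots,m\}$ started at $0$, with upward rate $a$ and downward rate $b$, and its mirror image. Both are reversible, and $\log\rho=\Theta(m)$. We observe the position modulo $3$.

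Until the boundary is reached, the observation is a walk on a triangle. Over a gap $s$, its probabilities of displacement $+1$ and $-1$ differ by
$$\pm\tfrac2{\sqrt3}\,e^{-3(a+b)s/2}\sin(\pi s).$$
This vanishes at $s=1$ but not at $s=1/2$. For $T=\lfloor cm\rfloor$ with $c$ small, the boundary is reached with probability tending to zero as $m\to\infty$. The two sampled records are then asymptotically indistinguishable, while their half-step frequencies differ by a constant. So order $\log\rho$ snapshots are necessary for small constant error.

For an irreversible chain, put $q^*(x,x')=\pi(x')q(x',x)/\pi(x)$. Its entropy production rate is
$$\mathsf{ep}=\sum_{x\ne x'}\pi(x)q(x,x')\log\frac{q(x,x')}{q^*(x,x')}.$$

**Proposition 4.3.** *For every finite irreducible chain in its stationary law,*
$$\mathbb E|\overline\Phi-\overline\Psi|\le Cn^{-2\beta}+e^{Cn}\big(T^{-1/2}+\mathsf{ep}^{1/2}\big),$$
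*where $C$ depends only on $\tau$ and the gaps.*

*Proof.* The fluctuation bounds in Theorem 3.3 do not use reversibility, and they give the term with $T^{-1/2}$. By stationarity, $\mathbb E|\overline\phi-\overline\psi|\le\mathbb E_\pi|\phi-\psi|$.

The chain with rates $\tilde q=(q+q^*)/2$ is reversible for $\pi$ and has the same exit rates. For that chain, the spectral theorem gives $\|\tilde\phi-\tilde\psi\|\le Cn^{-2\beta}$. Since $\tilde q\ge\sqrt{qq^*}$, the relative entropy between the two stationary path laws on $[0,\ell\tau]$ is
$$\ell\tau\sum_{x\ne x'}\pi(x)q(x,x')\log\frac{q(x,x')}{\tilde q(x,x')}\le\frac{\ell\tau\,\mathsf{ep}}2 .$$
The initial laws coincide, and $|\Phi_0-\Psi_0|\le\Lambda+1$. Pinsker's inequality therefore bounds $\mathbb E_\pi|(\phi-\psi)-(\tilde\phi-\tilde\psi)|$ by $(\Lambda+1)\sqrt{\ell\tau\,\mathsf{ep}}$. □

## 5. CONCLUSION AND FUTURE WORK

The intuition of [5] was that time reversibility is a resource for temporal dependence discovery. Under detailed balance, it makes possible tasks that are otherwise impossible. From equilibrium, coarse samples of a finite reversible chain determine its fine-time empirical correlations, at an optimal rate free of dimension and mixing. Under the assumptions of Sections 3.3 and 3.4, this yields direct edges from logarithmically many snapshots, either with hidden components or with arbitrary update rules.

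Three questions remain open. The first is the best dependence of graph recovery on $\delta$ and $\tau$. The second is whether Proposition 4.3 holds with local rather than total entropy production. The third is whether the results extend to systems with momenta, where time reversal also changes the sign of some coordinates.
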